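# WHEN INSTRUMENTAL AND MEDIATING VARIABLES AGREE

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

When a treatment $X$ and an outcome $Y$ share unmeasured causes, an auxiliary variable can sometimes recover the causal effect $b$ of $X$ on $Y$. An instrument $Z$ gives the instrumental-variable (IV) estimator. A mediator $M$, which may be a vector, gives the mediating-variable (MV) estimator of [Pearl, 1993], now called the front-door estimator. After adjustment for a possibly empty set of controls $C$, their population values are

$$b_{IV}=\sigma_{ZY\cdot C}/\sigma_{ZX\cdot C},\qquad b_{MV}=\beta_{MX\cdot C}'\,\beta_{YM\cdot XC} \tag{1}$$

where $\sigma$ denotes a partial covariance, $\beta$ a partial regression coefficient, and a prime transposition. We write $b_{LS}=\beta_{YX\cdot C}$ for least squares.

Pearl remarked that the two methods rest on nearly unrelated assumptions, so that finding them equal should count heavily in favor of the common value. There are two reasons to hesitate.

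1. Estimators can share a bias (see [Parente & Santos Silva, 2012]). Two instruments that act through one hidden cause of $X$ and $Y$ give the same wrong answer, whatever the path coefficients. So do two successive mediators that miss the same direct effect.

2. The IV and MV estimators can themselves share a bias. In the chain $Y\to M\to X\to Z$ the effect of $X$ on $Y$ is zero, yet $b_{IV}=b_{MV}\neq0$ for all non-zero path coefficients.

This paper asks what follows from agreement when neither method is assumed valid. In the chain just described, the common value also equals $b_{LS}$. We show that in linear systems this symptom accompanies every systematic failure:

$$b_{IV}=b_{MV}\neq b_{LS}\quad\Longrightarrow\quad b=b_{IV}. \tag{2}$$

The implication holds for almost all values of two parameters of the equation for $X$: the strength of its systematic part and the variance of its own disturbance. The other equations are arbitrary. They may contain hidden variables, feedback and exact cancellations. No causal order is assumed, and the controls may be consequences of $X$ or $Y$. Thus two agreeing estimators can be better evidence than three.

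Comparing estimators to detect a faulty model is an old practice [Wu, 1973]. The closest work on confirming a model is [Bhattacharya & Nabi, 2022], which does for mediators what [Entner et al, 2013] did for covariates. It shows non-parametrically that a Verma constraint, together with a conditional independence, implies the front-door and IV conditions. It assumes that the diagram is acyclic, that $M$ is a mediator, that $Z$ is not a consequence of $X$, and that the distribution is faithful to the diagram. The triangulation method of [Bhattacharya et al, 2026] builds on such tests. Under faithfulness, some independence patterns certify an effect with no known order [Mani et al, 2006]. The case of (2) with four observed variables, no cycles and all parameters generic is within reach of the catalogue in [van Ommen & Mooij, 2017].

Besides (2), we prove three results.

1. **Approximate agreement bounds the bias.** Suppose the two parameters are drawn from a fixed density, the systematic part is normalized, and feedback and the response of the controls to $X$ are bounded. Then, with high probability, a small relative disagreement implies a bias of the order of its square root. The constant does not depend on the size of the system, and the square root is optimal. When $X$ affects neither $Z$, $C$ nor its own causes, the bound is linear, and we find its best constant for a uniformly distributed strength.

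2. **One instrument can certify many effects.** Consider a linear system with several treatments, whose equations are generic and which affect neither $Z$ nor $C$. If $Z$ is relevant to each treatment's equation, one scalar agreement certifies the whole MV vector.

3. **Linearity can be traded for knowledge of order.** Let $X,Z,M$ be finite-valued, let $Z$ precede $X$, and let the assignment rule be generic in a family that allows any dependence on $Z$. Under the usual positivity and rank conditions, agreement certifies average causal effects. Neither monotonicity nor homogeneity is assumed.

The proofs borrow two familiar ideas. Coincidences among parameters may be dismissed as having measure zero [Spirtes et al, 1993], and one mechanism may be regarded as generic relative to the others [Janzing & Schölkopf, 2018]. Also, the bias of an invalid instrument grows as the instrument weakens [Bartels, 1991, Bound et al, 1995].

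## 2 An Example: Two Theories of Smoking

Suppose a study records exposure to cigarette advertising ($Z$), smoking ($X$), tar deposits ($M$) and lung damage ($Y$). All four are standardized, and their hypothetical correlations are as follows.

| | $X$ | $M$ | $Y$ |
|---|---|---|---|
| $Z$ | .40 | .20 | .08 |
| $X$ | | .50 | .60 |
| $M$ | | | .60 |

Table 1

These give

$$b_{IV}=\frac{.08}{.40}=.20,\qquad b_{MV}=.50\times\frac{.60-.50\times.60}{1-.50^2}=.20,\qquad b_{LS}=.60 .$$

According to the *tar theory*, both auxiliary variables are valid, $b=.20$, and the remaining correlation is due to confounding.

According to the *genotype theory*, smoking affects nothing. It is the sum of a hidden inclination $W$, of variance $.75$, and a personal whim, of variance $.25$. The inclination has covariances $.40$, $.50$ and $.60$ with $Z$, $M$ and $Y$. This is possible because those three variables leave about half the variance of $X$ unexplained.

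Both theories reproduce Table 1 exactly. A skeptic could propose others, in which smokers attract advertising or damaged lungs alter smoking habits. We will show that any linear theory that fits the table with $b\ne.20$ depends on a numerical coincidence in the equation for smoking.

## 3 Exact Agreement

Let $W$ be the combination of variables, observed or hidden, that enters the equation for $X$. Let $V^0$ be the value that a variable $V$ takes when $X$ is held at zero. We consider the system

$$V=V^0+b_VX,\qquad V\in\{Z,M,Y,C,W\} \tag{3}$$

$$X=\lambda W+\epsilon,\qquad \operatorname{Var}\epsilon=t>0,\qquad\lambda b_W\ne1. \tag{4}$$

All variables have mean zero and finite variance. We assume that $\epsilon$ is uncorrelated with every $V^0$, and that $(M^0,C^0)$ has a nonsingular covariance matrix. The target is $b=b_Y$.

A linear structural model in which $X$ has a disturbance of its own takes this form once the other equations are solved with $X$ held fixed. Feedback through $X$ corresponds to $b_W\neq0$. Our plan is to express $b_{IV}-b_{MV}$ as a function of $(\lambda,t)$, with (3) held fixed.

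We first deal with the controls. Regress $V^0$ on $C^0$, writing $V^0=\phi_VC^0+\tilde V$. Since $C^0=C-b_CX$,

$$V=\phi_VC+a_VX+\tilde V,\qquad a_V=b_V-\phi_Vb_C. \tag{5}$$

Put

$$g=b_C'\operatorname{Var}(C^0)^{-1}b_C,\qquad v=\operatorname{Var}\tilde W,\qquad c_V=\operatorname{Cov}(\tilde V,\tilde W).$$

Thus $g=0$ exactly when $X$ has no effect on the controls.

Let $u=1-\lambda a_W$, and discard the line $u=0$ from the parameter plane. Define

$$\ell=\lambda/u,\qquad s=v\ell^2+t/u^2. \tag{6}$$

The map $(\lambda,t)\mapsto(\ell,s)$ is one-to-one with Jacobian $u^{-4}$, so it preserves open sets and null sets in both directions.

By (4) and (5), the variable $\xi=X-\ell\phi_WC$ equals $\ell\tilde W+\epsilon/u$. It has variance $s$ and is uncorrelated with $C^0$. The pair $(\xi,C^0)$ is a linear transform of $(X,C)$ and has a nonsingular covariance matrix, so the transform is invertible. Hence the regression of $\tilde V$ on $(X,C)$ is $(\ell c_V/s)\xi$, and

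$$\beta_{VX\cdot C}=a_V+\frac{\ell c_V}{s},\qquad
\sigma_{V_1V_2\cdot XC}=\operatorname{Cov}(\tilde V_1,\tilde V_2)-\frac{\ell^2}{s}c_{V_1}c_{V_2}',\qquad
\frac1{\sigma_{XX\cdot C}}=\frac1s+g. \tag{7}$$

The last expression is the $(X,X)$ entry of the inverse covariance matrix of $(X,C)$, computed through the same transform.

We abbreviate

$$a=a_Z,\quad r=c_Z,\quad p=c_M,\quad\kappa=c_Y,\quad w=\operatorname{Cov}(\tilde Z,\tilde Y),\quad S=\operatorname{Var}\tilde M,\quad q=\operatorname{Cov}(\tilde M,\tilde Y).$$

None of these depends on $(\lambda,t)$. The IV estimator is defined when $as+r\ell\neq0$. The identity $b_{IV}-b_{LS}=\sigma_{ZY\cdot XC}/(\beta_{ZX\cdot C}\,\sigma_{XX\cdot C})$ then gives

$$G:=b_{IV}-b_{LS}=\frac{(ws-r\kappa\ell^2)(1+gs)}{s(as+r\ell)}. \tag{8}$$

Adding $b_{LS}=b-\phi_Yb_C+\kappa\ell/s$, we obtain the bias

$$b_{IV}-b=\frac{w+a\kappa\ell+g(ws-r\kappa\ell^2)}{as+r\ell}-\phi_Yb_C. \tag{9}$$

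For the MV estimator, define four more constants:

$$\psi=p'S^{-1}p,\qquad h=p'S^{-1}q-\kappa,\qquad e=a_M'S^{-1}q-a_Y,\qquad j=h\,a_M'S^{-1}p-e\psi .$$

Since $\psi$ is the variance of the regression of $\tilde W$ on $\tilde M$, we have $0\le\psi\le v$ and $0<s-\psi\ell^2\le s$. By (7), the vector $\gamma=\beta_{YM\cdot XC}$ solves $(S-\ell^2pp'/s)\gamma=q-\ell^2p\kappa/s$. Its solution is

$$\gamma=S^{-1}q+\frac{h\ell^2}{s-\psi\ell^2}\,S^{-1}p .$$

Multiplying by $(a_M+\ell p/s)'$ and subtracting $b_{LS}$ gives

$$b_{MV}-b_{LS}=\frac{es+h\ell+j\ell^2}{s-\psi\ell^2}. \tag{10}$$

Subtracting (10) from (8), we arrive at

$$D:=b_{IV}-b_{MV}=\frac{N(\ell,s)}{s(as+r\ell)(s-\psi\ell^2)} \tag{11}$$

where

$$\begin{aligned}N={}&ws^2-(r\kappa+w\psi+rh)\,s\ell^2+r\kappa\psi\,\ell^4-(ae-gw)\,s^3-(ah+re)\,s^2\ell\\&-rj\,s\ell^3-(gr\kappa+gw\psi+aj)\,s^2\ell^2+gr\kappa\psi\,s\ell^4 .\end{aligned} \tag{12}$$

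If $N$ is not the zero polynomial, agreement is confined to an algebraic curve, which has measure zero. Suppose instead that all eight coefficients vanish, and that $G\neq0$ at some parameter value. We read the coefficients in turn.

1. The coefficient of $s^2$ gives $w=0$. Eq. (8) then forces $r\kappa\neq0$.
2. The coefficient of $\ell^4$ gives $\psi=0$. Hence $p=0$, $j=0$ and $h=-\kappa\ne0$.
3. The coefficient of $s^2\ell^2$ gives $g=0$, that is, $b_C=0$.
4. The coefficients of $s^3$ and $s^2\ell$ give $ae=0$ and $ah+re=0$. Hence $a^2h=0$, so $a=0$ and then $e=0$.

Eq. (9) now reads $b_{IV}=b$. Conversely, $w=g=a=e=0$ and $p=0$ make $N$ vanish identically. The following definition and theorem record what has been proved.

**Definition 3.1** *A **linear system** is a specification of the effects $b_V$ and of the covariances of the $V^0$ in Eq. (3), subject to the assumptions stated there. Its **treatment parameters** are $\lambda$ and $t$ in Eq. (4).*

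**Theorem 3.2** *In every linear system, the following holds for almost all treatment parameters. If $b_{IV}$ is defined and $b_{IV}=b_{MV}\ne b_{LS}$, then $b_{IV}=b_{MV}=b$, and:*

*(i) $X$ has no effect on $Z$ or on any control;*

*(ii) $Z$ is uncorrelated with $Y-bX$, given $C$;*

*(iii) $M=b_MX+M^0$, with $M^0$ uncorrelated with $X$, given $C$;*

*(iv) $Y=\gamma'M+U$, with $U$ unaffected by $X$ and uncorrelated with $M^0$, given $C$.*

Here (ii) restates $w=0$, (iii) follows from $p=0$, and (iv) follows from $\gamma=S^{-1}q$ and $e=0$. Condition (ii) is the assumption behind the IV method. Conditions (iii) and (iv) are the second-moment form of Eqs. (5)–(6) of [Pearl, 1993]. One equality and one inequality thus deliver the premises of both methods.

The theorem also applies when the separate coefficients of the equation for $X$, together with $t$, have a joint density given the rest of the model. One conditions on the direction of the coefficient vector and lets $\lambda$ be its length.

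## 4 Approximate Agreement

A statement about null sets leaves open whether the estimators can be nearly equal, and badly wrong, over much of the parameter space. The concern is real. Faithfulness does not yield uniformly consistent inference [Robins et al, 2003], and nearly unfaithful parameters can fill most of the space in large diagrams [Uhler et al, 2013]. In our problem, however, $N$ has eight coefficients whatever the size of the system.

Let $(\lambda,t)$ be drawn from a distribution $\mu$ that has a density. Consider the systems satisfying

$$\operatorname{Var}W^0\le1,\qquad|b_W|\le R,\qquad g\le R,\qquad (a,r)\neq(0,0). \tag{13}$$

The first condition fixes the scale of $W$, and the last says that $b_{IV}$ is defined almost everywhere. The middle two hold automatically when $X$ affects neither $W$ nor $C$.

Rescaling $Z$ changes no estimator, so we take $\max(|a|,|r|)=1$. For scalar $V$, the Cauchy–Schwarz inequality gives

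$$|\phi_Vb_C|\le\sqrt g\;\operatorname{sd}(V^0). \tag{14}$$

In particular $|a_W|\le R+\sqrt R$. We also have $\psi\le v\le1$.

We need one elementary fact. Let $F_\theta(\lambda,t)$ be functions indexed by a compact metric space, each finite and non-zero almost everywhere. Suppose $F_{\theta_i}\to F_\theta$ almost everywhere whenever $\theta_i\to\theta$. Then for each $\alpha>0$ there is a $\delta>0$ such that

$$\mu\{\delta\le|F_\theta|\le1/\delta\}\ge1-\alpha/5\quad\text{for all }\theta .$$

Otherwise we could choose $\delta_i\to0$ and $\theta_i\to\theta$ whose bad events all have probability above $\alpha/5$. The points lying in infinitely many of these events would have probability at least $\alpha/5$, and $F_\theta$ would be zero or infinite at almost all of them.

Let $n$ be the largest absolute coefficient of $N$. Apply the fact to the five functions

$$\ell,\qquad s,\qquad as+r\ell,\qquad N(\ell,s)/n,\qquad\operatorname{Var}X=\frac{\lambda^2\operatorname{Var}W^0+t}{(1-\lambda b_W)^2},$$

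omitting the fourth if $n=0$. They are indexed by $v,a_W,b_W,\operatorname{Var}W^0,(a,r)$ and the normalized coefficients of $N$, all of which lie in compact sets. With probability at least $1-\alpha$, all five lie between $\delta$ and $1/\delta$ in absolute value, where $\delta$ depends only on $\mu,R,\alpha$.

We work on this event, and write $\lesssim$ for an inequality up to a factor depending only on $\delta$ and $R$. Eq. (11) gives

$$n\le\delta^{-4}|D|. \tag{15}$$

If $b_Z=0$ and $b_C=0$, then $a=g=0$, and (9) yields $|b_{IV}-b|\le n/\delta\lesssim|D|$.

In general, suppose $G\ne0$ and let $\eta=|D/G|$, so that $n\lesssim\eta|G|$. Since $|w|\le n$, Eq. (8) gives $|G|\lesssim n+|r\kappa|$ and $|r\kappa|\lesssim n+|G|$. For $\eta$ below a threshold depending only on $\delta$ and $R$, it follows that

$$|G|\lesssim|r\kappa|\lesssim|G|.$$

Now use the identities

$$\begin{aligned}a^2r\kappa&=a^2(r\kappa+w\psi+rh)-ar(ah+re)+r^2(ae-gw)+r^2gw-a^2\psi w,\\ gr^2\kappa&=r(gr\kappa+gw\psi+aj)-a(rj)-rg\psi w .\end{aligned}$$

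Each term on the right is a bounded multiple of a coefficient of $N$. Both left sides are therefore $\lesssim\eta|r\kappa|$ in absolute value. The first identity gives $a^2\lesssim\eta$. For small $\eta$ this forces $|a|<1$, hence $|r|=1$. The second then gives $g\lesssim\eta$.

Substituting in (9) and using (14),

$$|b_{IV}-b|\lesssim\sqrt\eta\,\big(|G|+\operatorname{sd}(Y^0)\big).$$

Finally, $\operatorname{sd}(Y^0)\le\operatorname{sd}(Y-b_{IV}X)+|b_{IV}-b|\operatorname{sd}(X)$. For small $\eta$, the last term can be absorbed into the left side. If $b_C=0$, the term $\operatorname{sd}(Y^0)$ does not arise. We have proved:

**Theorem 4.1** *Given $\mu$ with a density, $R<\infty$ and $\alpha\in(0,1)$, there is a constant $K$ such that, in every linear system satisfying (13), both statements below hold with probability at least $1-\alpha$.*

*(i) If $b_{IV}\neq b_{LS}$ and $\eta=|b_{IV}-b_{MV}|/|b_{IV}-b_{LS}|$ is at most $1/K$, then*

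$$|b_{IV}-b|\le K\sqrt\eta\,\big(|b_{IV}-b_{LS}|+\operatorname{sd}(Y-b_{IV}X)\big). \tag{16}$$

*The standard deviation may be dropped if $X$ does not affect the controls.*

*(ii) If $X$ affects neither $Z$ nor the controls, then $|b_{IV}-b|\le K\,|b_{IV}-b_{MV}|$.*

The square root in (16) cannot be improved. Take uncorrelated variables $U_1,U_2,U_3$ of unit variance, no controls, and

$$W=(U_1+U_2)/\sqrt2,\qquad Z=\sqrt2\,U_1+aX,\qquad M=X+U_3,\qquad Y=M-aX+\sqrt2\,U_2 .$$

Here a small effect of $X$ on the instrument masks a small direct effect of $X$ on $Y$. Eqs. (8)–(11) give $\eta=a^2s^2/\lambda^2$ and

$$(b_{IV}-b)^2=(b_{IV}-b_{MV})(b_{IV}-b_{LS}).$$

So the bias has magnitude exactly $\sqrt\eta\,|G|$. As $a\to0$, we have $\eta\to0$ and $G\to-\lambda/s$, while the standard deviation in (16) stays bounded. No function of smaller order can therefore replace $\sqrt\eta$.

The best constant in a bound of type (ii) can be found exactly in a one-parameter version of the problem. Assume that $X$ affects none of $Z,C,W$, and that $r\ne0$. Hold $s=\sigma_{XX\cdot C}$ at $1$, and let $\rho=\lambda\sqrt v$, the partial correlation of $X$ with $W$, be uniform on $(0,1)$.

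If $w=0$ the bias is zero. Otherwise (9) and (11) give

$$\frac{b_{IV}-b_{MV}}{b_{IV}-b}=\frac{Q(\rho)}{1-\psi\lambda^2},\qquad Q=N/w,\qquad Q(0)=1. \tag{17}$$

The polynomial $Q$ has degree at most four, and at most one when $p=0$.

Let $T_d$ be the Chebyshev polynomial of degree $d$. The inequality of [Remez, 1936] states that a real polynomial of degree at most $d$, bounded in absolute value by $1$ on a subset of $[0,1]$ of measure $m>0$, is bounded by $T_d(2/m-1)$ on all of $[0,1]$.

Put $K=T_d(2/\alpha-1)$, with $d=4$ in general and $d=1$ when $p=0$. By (17), $|b_{IV}-b|>K|D|$ implies $|KQ|<1$. If this occurred on a set of measure $m>\alpha$, we would have $K=KQ(0)\le T_d(2/m-1)<K$, a contradiction.

To see that no $K_0<K$ will do, choose $m\in(\alpha,1)$ with $K_1=T_d(2/m-1)>K_0$, and consider

$$Q(\rho)=T_d\big((2-m-2\rho)/m\big)/K_1 .$$

It satisfies $Q(0)=1$, and $|Q|\le1/K_1$ on $[1-m,1]$. It suffices to realize this $Q$ with $\psi$ arbitrarily small.

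Take no controls, a scalar mediator, and $v=S=r=w=1$. Then

$$Q(\rho)=1-e\rho-(\kappa+\psi+h)\rho^2-j\rho^3+\kappa\psi\rho^4 .$$

For $d=1$, take $p=0$, so that $Q=1-e\rho$, and choose $b$ to obtain the required $e$. For $d=4$, fix a small $\psi>0$ and match coefficients to determine $\kappa,h,e,j$. As $\psi\to0$ we have $|\kappa|\to\infty$, so $h\neq0$. These values are produced by

$$p=\sqrt\psi,\qquad q=(h+\kappa)/p,\qquad a_M=(j+e\psi)/(hp),\qquad b=a_Mq-e .$$

The prescribed covariances form a positive definite matrix once the variances of $Z^0$ and $Y^0$ are large enough. This proves:

**Theorem 4.2** *Consider linear systems in which $X$ affects none of $Z,C,W$, and $r\neq0$. Let $\sigma_{XX\cdot C}=1$, let $\rho$ be uniform on $(0,1)$, and let $0<\alpha<1$. The smallest $K$ for which*

$$P\big(|b_{IV}-b|\le K|b_{IV}-b_{MV}|\big)\ge1-\alpha$$

*in all such systems is $T_4(2/\alpha-1)$, where $T_4(x)=8x^4-8x^2+1$. Among those with $p=0$, it is $2/\alpha-1$.*

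The condition $p=0$ says that $X$ and $M$ are unconfounded given $C$, and it has a check of its own. By (7), $\sigma_{ZM\cdot XC}$ vanishes for at most one value of $\rho$ unless $p=0$.

## 5 Several Treatments and One Instrument

Now let $X=(X_1,\dots,X_k)$, and let $b$ be the vector of effects on $Y$ when all treatments are set jointly. Eq. (3) holds with matrices $b_V$, and Eq. (4) becomes

$$X_i=\lambda_iW_i+\epsilon_i,\qquad\operatorname{Var}\epsilon_i=t_i>0. \tag{18}$$

The $\epsilon_i$ are uncorrelated with one another and with the $V^0$, and $(M^0,C^0)$ is again nonsingular. Treatments may influence one another, provided $I-\Lambda b_W$ is invertible, where $\Lambda=\operatorname{diag}(\lambda_i)$.

Eq. (1) still defines a vector $b_{MV}$. A scalar instrument supplies only one equation for $k$ unknowns, but we can ask whether $b_{MV}$ satisfies it:

$$\sigma_{ZY\cdot C}=\sigma_{ZX\cdot C}\;b_{MV}. \tag{19}$$

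Assume that $b_Z=0$, that $b_C=0$, and that $r_i=\operatorname{Cov}(\tilde Z,\tilde W_i)\ne0$ for every $i$. Remove $C$ from all variables by regression. We keep the earlier notation, with $r$ and $\kappa$ now vectors and $p$ a matrix with columns $p_i$.

Use $\lambda_i\neq0$ and $d_i=t_i/\lambda_i^2$ as parameters. Then $X=L\xi$, where

$$\xi=\tilde W+\Lambda^{-1}\epsilon,\qquad L=(I-\Lambda b_W)^{-1}\Lambda .$$

Regression on $X$ is equivalent to regression on $\xi$. The matrix $H=\operatorname{Var}(\xi)^{-1}$ depends on $d$ alone, and so does the solution $\gamma$ of

$$(S-pHp')\gamma=q-pH\kappa. \tag{20}$$

The fitted value of $M$ is $b_MX+pH\xi$. Hence

$$(b_{MV}-b)'X=(b_M'\gamma-b)'L\xi+\gamma'pH\xi, \tag{21}$$

and (19) becomes

$$w=(b_M'\gamma-b)'Lr+\gamma'pHr. \tag{22}$$

This rational equation holds either on a null set or identically. Suppose it holds identically. At fixed $d$ we have $L=\Lambda+O(|\lambda|^2)$. Since no $r_i$ vanishes, the terms linear in $\lambda$ give $b_M'\gamma=b$. Letting all $d_i\to\infty$ then gives $w=0$. We are left with

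$$\gamma'pHr=0\quad\text{for all }d, \tag{23}$$

and by (21) it remains to show that $p'\gamma=0$.

Let $J=\{i:p_i\ne0\}$, which we may suppose nonempty. Fix the $d_i$ with $i\notin J$, and remove the corresponding $\xi_i$ from all other variables by regression. These $\xi_i$ are uncorrelated with $\tilde M$, so $S$, $q$, the columns $p_i$, the vector $\gamma$ and the fitted value of $\tilde M$ are unchanged.

Eqs. (20) and (23) thus hold with indices restricted to $J$, and with new vectors $\bar r,\bar\kappa$ that do not depend on $(d_i)_{i\in J}$. If the fixed $d_i$ are large, $\bar r$ is close to $(r_i)_{i\in J}$ and has no zero entry.

Choose $i\in J$ and send the other variances indexed by $J$ to infinity. In the limit, $H$ has a single non-zero entry $\theta$, in position $(i,i)$, and $\theta$ runs over an interval as $d_i$ varies. The matrix in (20) remains positive definite.

Eq. (23) now gives $p_i'\gamma=0$, so (20) becomes $S\gamma=q-\theta\bar\kappa_ip_i$. Multiplying by $p_i'S^{-1}$,

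$$0=p_i'S^{-1}q-\theta\,\bar\kappa_i\,p_i'S^{-1}p_i$$

throughout the interval. Therefore $\bar\kappa_i=0$ and $p_i'S^{-1}q=0$, for every $i\in J$.

It follows that $\gamma=S^{-1}q$ solves the restricted Eq. (20) for all $(d_i)_{i\in J}$, and satisfies $p'\gamma=0$. The rational function $p'\gamma$ vanishes on an open set, hence everywhere.

**Theorem 5.1** *In a linear system with treatments given by (18), suppose that the treatments affect neither $Z$ nor $C$, and that $r_i\neq0$ for every $i$. Then, for almost all $(\lambda_i,t_i)_{i\le k}$, the single equation (19) implies $b_{MV}=b$ in all $k$ coordinates.*

## 6 Non-parametric Agreement

Let $X$, $Z$ and $M$ take finitely many values. Let $U$ collect arbitrary background factors, including $Z$. When $X$ is set to $x$, the mediator and outcome take values $M_x$ and $Y_x$ determined by $U$. We assume that each $Y_x$ is integrable and that $P(M_x=m)>0$ for all $x,m$. Direct effects of $Z$ and $X$ on $Y$ are allowed, as is any pattern of confounding.

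Treatment is drawn by a rule $\pi(x|u)$. Let $\pi$ range over a finite-dimensional convex family $\Pi$ that contains every rule depending on $Z$ alone. One example is the family of all probability tables for $X$ given finitely many finite-valued parents, one of which is $Z$.

The target is $F^*(x)=E(Y_x)$, and the MV formula proposes

$$F(x)=\sum_mP(m|x)\sum_{x'}E(Y|x',m)P(x'). \tag{24}$$

We say that the methods *agree* if $F$ solves the IV equation, that is, if $E[Y-F(X)\mid Z]$ is constant. For binary $X$ and $Z$ that are dependent, this says that the IV ratio equals $F(1)-F(0)$. Agreement holds, for example, when both auxiliary variables are valid and the confounder enters the equation for $Y$ additively.

Every rule in the relative interior of $\Pi$ is a mixture giving positive weight to the uniform rule, so it has $P(x,m)>0$. Agreement is a finite system of rational equations in $\pi$. It therefore holds either on a null subset of $\Pi$, or at every rule with $P(x,m)>0$. Suppose the latter.

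If such a rule makes $X$ independent of $Z$, then $E[F(X)|Z]$ is constant, and so is $E(Y|Z)$. Apply this to the positive rules that ignore $U$. We find that $\sum_x\pi(x)E(Y_x|Z)$ is constant for all of them, and hence $E(Y_x|Z)=F^*(x)$ for each $x$. Consequently the affine map

$$\Phi(\pi)=E_\pi[Y-F^*(X)\mid Z]$$

vanishes at every rule depending on $Z$ alone.

Now take any $\pi\in\Pi$. If $X$ has $k$ values, choose $0<\delta<1/k$ and define the positive rule

$$\nu(x|z)=\frac{1/k-\delta P_\pi(x|z)}{1-\delta}.$$

Under the mixture $\delta\pi+(1-\delta)\nu$, the treatment is uniform and independent of $Z$, and $P(x,m)>0$. So $\Phi$ of the mixture is constant in $Z$. But it equals $\delta\Phi(\pi)$.

Thus $F^*$ solves the IV equation under $\pi$, as $F$ does, and $E[(F-F^*)(X)|Z]$ is constant. If the matrix $P(x|z)$ has rank $k$, then $F-F^*$ is constant.

**Theorem 6.1** *Under the assumptions of this section, the following holds for almost every $\pi\in\Pi$. If the two methods agree and the matrix $P(x|z)$ has rank equal to the number of treatment values, then $F(x)-F(x')=E(Y_x-Y_{x'})$ for all $x,x'$.*

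The certified quantity is the average effect in the whole population. Unlike the earlier arguments, this one uses little about the MV formula: only that it is rational and stays defined when the instrument is irrelevant.

## 7 The Two Theories Revisited

Table 1 has $b_{IV}=b_{MV}=.20$ and $b_{LS}=.60$. By Theorem 3.2, a linear theory that fits it with $b\neq.20$ must place its treatment parameters in a null set.

The coincidence can be displayed. Let people follow their inclination with strength $\lambda$, and adjust the variance of their whims so that $\operatorname{Var}X=1$. Under the tar theory, both estimators remain at $.20$. Under the genotype theory, Eq. (12) becomes

$$N=.02\,(1-\lambda^2)(4-3\lambda^2),\qquad \lambda^2<4/3,$$

and the estimators separate.

| $\lambda$ | $b_{IV}$ | $b_{MV}$ | $b_{LS}$ |
|---|---|---|---|
| 1.0 | .20 | .20 | .60 |
| 0.8 | .25 | .19 | .48 |
| 0.5 | .40 | .14 | .30 |

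Table 2

The genotype theory must therefore hold that the balance between inclination and whim happens to be the one at which two different biases coincide.

Suppose instead that the estimators had differed by $.01$. Under the assumptions of Theorem 4.2 with $p=0$, a 90% bound on the bias is $19\times.01=.19$. Without $p=0$, the factor $19$ becomes $T_4(19)$, which exceeds a million. An investigator who wants a usable worst-case bound should therefore also examine the partial correlation of advertising and tar given smoking. In Table 1 it is zero.

## 8 Discussion

Pearl's remark is correct in linear systems, with one amendment: unless the causal order is known, the common value must differ from least squares. Subject to that check, and to genericity of one equation, agreement establishes the size of the effect. It also shows that neither the instrument nor the controls respond to the treatment.

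Genericity remains an assumption, and it may fail when treatment is assigned by someone optimizing against the rest of the system. The probabilities in Section 4 refer to the treatment parameters, with the other equations fixed beforehand. This averaging is why the bounds do not conflict with [Robins et al, 2003]. Sampling error must be added to them, and Theorem 4.2 shows that their constants can be very large.

We have dispensed with the causal order only for one treatment in a linear system. Theorems 5.1 and 6.1 both assume that the instrument is unaffected by treatment. We do not know whether some observable inequality, like $b_{IV}\neq b_{LS}$, can replace that assumption.
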